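# Closed-Form Reliability Exponent of Age-of-Information Deadlines with Bernoulli Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical terminals with Bernoulli packet arrivals and one-packet buffers that share an error-free slotted channel. Each must keep its Age of Information (AoI) within a common deadline $H\ge N$. Let $q$ be the probability that a terminal has no arrival in a slot, and let $k=H-N+1$. As $q\to0$, periodic scheduling violates the deadline with probability of order $q^k$. We prove that the minimum over causal schedulers that observe the buffers is of order $q^D$, where $D=\min\{H,\,k(3k-1)/2\}$. An explicit policy attains this pentagonal-number exponent. For fixed $q$, the minimum is $q^{D+O(\sqrt D)}/N$, uniformly in $N$ and $H$. Consequently, for tolerances $q^{H-c\sqrt H}\le\epsilon<1/(H+1)$, the largest number of supportable terminals is within $c$ of $H-\sqrt{(2/3)\log_q(H\epsilon)}$, where $c$ depends only on $q$. When $N$ is large relative to $k$, the exponent as $q\to0$ is at most $k$ without buffers or under Whittle's index policy, and it is exactly $k(k+1)/2$ for the best scheduler that cannot observe the buffers.

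## I. Introduction

A controller that acts on remote measurements may tolerate a moderate average delay and still fail if a single measurement becomes too old. The Age of Information (AoI) [1], the age of the newest measurement held by the controller, expresses such a requirement directly. The AoI of each terminal should exceed a deadline $H$ during at most a fraction $\epsilon$ of the time.

Sun, Jiang, Krishnamachari, Zhou and Niu [2] studied an uplink with Bernoulli arrivals and one-packet buffers under two criteria. For the average AoI, they derived a Whittle's index that reacts to the content of every buffer. For deadlines, they analyzed a schedule that serves each terminal at fixed intervals, and found that it supports roughly $H-\log_q\epsilon$ terminals. Here $q$ is the probability of no arrival in a slot. This schedule never looks at a buffer, and no converse accompanies it.

We ask how much reliability the buffer information can buy. When $H$ is close to $N$, nearly every slot is needed just to visit all terminals, so there seems to be little room to adapt. It turns out that a few spare slots are worth quadratically more than periodic scheduling suggests. For identical terminals and an error-free channel, we answer three questions, writing $k=H-N+1\ge1$.

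1) *How small can the violation probability be?* Its exponent as $q\to0$ is exactly $D=\min\{H,k(3k-1)/2\}$. For fixed $q$, the optimal number of violations per slot is $q^{D+O(\sqrt D)}$. We prove a converse for all causal policies and match it with a policy called Guarded Oldest-Fresh (GOF).

2) *How many terminals can share a deadline?* Put $L=\log_q(H\epsilon)$. Round robin supports at most $H+1-L$ terminals. For fixed $q$ and the tolerances specified in Corollary 1, the optimum is $H-\sqrt{2L/3}+O(1)$.

3) *Where does the gain come from?* It needs both buffering and observation of the buffers, and the index policy of [2] does not realize it. When $N$ is large relative to $k$, round robin, optimal polling and optimal scheduling have the exponents $k$, $k(k+1)/2$ and $k(3k-1)/2$.

Section II gives the model. Section III determines the exponent, and Section IV counts the supportable terminals. Section V treats restricted policies, and Section VI concludes. Full proofs are in the appendices.

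### A. Related Work

The closest result is the achievable deadline region of [2, Theorem 4 and Corollary 3], which rests on the round-robin age distribution of [3]. For periodic sources, peak-age violation probabilities under round-robin and randomized schedules are analyzed in [4]–[6].

Other work places the randomness in the channel. Srivastava, Sinha and Jagannathan [7] show that serving the oldest terminal gives the best tail exponent over erasure channels as the age threshold grows. Guo, Singh, Kumar and Niu [8] study inter-delivery thresholds as the channel failure probability vanishes, a limit analogous to our $q\to0$. Zhou, Koprulu and Eryilmaz [9] treat violation tolerances by linear programming. We know of no earlier converse or optimal exponent for the model of [2] with $H$ close to $N$.

Three of our ingredients have precedents. Serving the oldest terminal that has a new packet is the symmetric case of the no-buffer index policy of Hsu, Modiano and Duan [10]. Postponing work for as long as all deadlines remain feasible is classical in real-time scheduling [11]. The Gibbs weights in Lemma 4 were suggested by the equilibrium of the juggler's exclusion process of Leskelä and Varpanen [12]. Our proofs do not depend on results from these papers.

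**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $N$, $H$ | Number of terminals and AoI deadline |
| $\lambda$, $q=1-\lambda$ | Probabilities of an arrival and of no arrival |
| $s=H-N$, $k=s+1$ | Number of spare slots, and that number plus one |
| $P$, $D$ | $k(3k-1)/2$ and $\min\{H,P\}$ |
| $G_n(t)$, $g_n(t)$ | Newest time stamp of terminal $n$ at the terminal and at the controller |
| $V(t)$ | Number of terminals violating the deadline in slot $t$ |
| $\epsilon^*(N,H)$ | Minimum violation probability |

## II. System Model and Problem Formulation

### A. Status Update Process

We use the model of [2] with identical terminals and a reliable channel. In each slot $t\ge1$, each terminal is *fresh* with probability $\lambda\in(0,1)$, meaning that it holds a packet that has just arrived. Otherwise it is *silent*. These events are independent over terminals and slots. Intervals such as $(u,t]$ denote sets of slots.

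A terminal keeps only its newest packet. The *stamp* $G_n(t)$ of this packet is the last slot up to $t$ in which terminal $n$ was fresh, or $0$ if there is none.

In slot $t$ the scheduler selects at most one terminal. Starting from $g_n(0)=0$, we have $g_n(t)=G_n(t)$ if $n$ is selected, and $g_n(t)=g_n(t-1)$ otherwise. The post-action AoI is $h_n(t)=t-g_n(t)+1$. Thus $n$ violates the deadline in slot $t$ exactly when $g_n(t)\le t-H$.

### B. Deadline Reliability

A causal policy $\pi$ may use all arrivals up to the current slot and may randomize. Define
$$
\epsilon_\pi=\max_n\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\{h_n(t)>H\},\qquad \epsilon^*(N,H)=\inf_\pi\epsilon_\pi .
$$
Let $\bar V_\pi=\limsup_{T}\frac1T\sum_{t\le T}\mathbb E V(t)$. Then $N\epsilon_\pi\ge\bar V_\pi$. Equality holds if the policy first permutes the terminal labels uniformly at random, which we assume in all upper bounds. Hence
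$$
N\epsilon^*(N,H)=\inf_\pi\bar V_\pi. \tag{1}
$$
This quantity is nondecreasing in $N$, since a scheduler can simulate extra terminals.

Unless stated otherwise, $H\ge N$. Under round robin, a terminal violates the deadline $j$ slots after its turn exactly when it was silent for the $H-j$ slots ending with that turn. This gives the benchmark of [2, Theorem 4]:
$$
\epsilon_{\rm RR}=\frac1N\sum_{j=0}^{N-1}q^{H-j},\qquad\text{so}\qquad q^k\le N\epsilon_{\rm RR}\le \frac{q^k}{\lambda}. \tag{2}
$$

## III. Optimal Reliability Exponent and GOF

### A. A Converse for Causal Policies

**Theorem 1.** *For all $H\ge N\ge1$ and $\lambda\in(0,1)$,*
$$
\epsilon^*(N,H)\ge\max\Big\{q^H,\ \frac{q^{P}}{N(k+1)}\Big\},\qquad P=\frac{k(3k-1)}2 .
$$

*Proof:* See Appendix A. ∎

**Remark 1.** After any slot $u$, all terminals must deliver a stamp larger than $u$ within $H$ slots. Therefore $k$ deliveries of older packets force a violation. The $i$-th oldest terminal can wait at most $s+i$ slots for a new packet. Silencing each of the $k$ oldest terminals for this long takes $k+(k+1)+\dots+(2k-1)=P$ missing arrivals.

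### B. The Guarded Oldest-Fresh Policy

The policy keeps a *nominal stamp* $b_n(t)$ for each terminal, with $b_n(0)=n-N$. In slot $t$, terminals are ranked $1,\dots,N$ by increasing $b_n(t-1)$, with ties broken by label. For an integer $u<t$, called a *level*, let
$$
S_u(t)=\{n:\ b_n(t-1)\le u\}.
$$
These terminals hold the first $|S_u(t)|$ ranks, and they all need a stamp larger than $u$ by slot $u+H$. Level $u$ is *tight* in slot $t$ if they need every remaining slot, that is, if
$$
|S_u(t)|=u+H-t+1\ge1 .
$$

> **Algorithm 1: GOF in slot $t$**
>
> 1. If some level is tight, the *eligible* set is $S_u(t)$ for the smallest tight $u$. Otherwise all terminals are eligible.
> 2. Schedule the fresh eligible terminal of smallest rank. If there is none, schedule the terminal of rank 1.
> 3. Let $n$ be the scheduled terminal. If $G_n(t)\le u$ for some tight level $u$, declare a *failure* and set $b_n(t)=t$. Otherwise set $b_n(t)=\max\{G_n(t),b_n(t-1)\}$. The other nominal stamps are unchanged.

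GOF uses only the received stamps and one bit per terminal per slot. It does not need to know $\lambda$. After a failure it treats the delivered packet as fresh, so that its nominal deadlines remain feasible. The resulting true violations are counted in the analysis.

**Theorem 2 (Reliability exponent).** *Let $H\ge N\ge1$ and*
$$
\boxed{\,D=\min\Big\{H,\ \frac{k(3k-1)}2\Big\},\qquad k=H-N+1 .}
$$

*(a) For fixed $N$ and $H$, we have $\epsilon^*(N,H)=\Theta(q^D)$ as $q\to0$. This order is attained by GOF if $H>N$, and by round robin if $H=N$.*

*(b) For each $\lambda\in(0,1)$ there is a constant $C_\lambda\ge1$ such that, for all $H\ge N\ge1$,*
$$
\frac{q^D}{2\sqrt D}\ \le\ N\epsilon^*(N,H)\ \le\ C_\lambda^{\sqrt D}\,q^D .
$$

*Proof:* The lower bounds follow from Theorem 1. The difficulty in the upper bounds is that old packets delivered in one round reduce the waiting time available in the next, so a failure can build up over arbitrarily many rounds. We derive a recursion between rounds and show that no such history is cheaper than the two events behind Theorem 1. See Appendix B. ∎

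**Remark 2.** A terminal with a private channel has violation probability $q^H$. By part (a), sharing the channel leaves this exponent intact if and only if $P\ge H$, which takes about $\sqrt{2H/3}$ spare slots. For $N=100$ and $H=108$, round robin has exponent $9$ and GOF has exponent $108$.

## IV. Optimal Reliable Deadline Region Analysis

Let $N^*(H,\epsilon)$ be the largest $N$ with $\epsilon^*(N,H)\le\epsilon$. Values $N>H$ are allowed in this definition.

**Corollary 1.** *For each $\lambda\in(0,1)$ there is a constant $c$ such that, whenever $q^{H-c\sqrt H}\le\epsilon<1/(H+1)$,*
$$
\boxed{\ \Big|\,N^*(H,\epsilon)-\Big(H-\sqrt{\tfrac23\log_q(H\epsilon)}\Big)\Big|\le c .\ }
$$

*Proof:* See Appendix C. ∎

**Remark 3.** Even one terminal is infeasible when $\epsilon<q^H$, so the lower limit on $\epsilon$ is close to necessary. For $\epsilon=q^{\alpha H}$ with fixed $\alpha\in(0,1)$, (2) shows that round robin supports $(1-\alpha)H+O(\log H)$ terminals. The optimum is $H-\sqrt{2\alpha H/3}+O(1)$. Exponentially high reliability thus costs a vanishing fraction of the terminals.

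## V. Comparison with Restricted Policies

A *no-buffer* policy transmits only fresh packets. A *polling* policy may transmit buffered packets, but bases its choices only on packets already received and on its own randomness.

The *index policy* of [2, Theorem 3], with unit weights, schedules a terminal of largest index $I(a,d)$. Here $a=t-G_n(t)+1$, $d=G_n(t)-g_n(t-1)$, and
$$
I(a,d)=\begin{cases}\psi(x),&x>a,\\ d/\lambda,&x\le a,\end{cases}\qquad
x=\frac{d+\lambda a(a-1)/2}{1+\lambda(a-1)},\qquad \psi(x)=\frac{x(x-1)}2+\frac x\lambda .
$$

**Theorem 3.** *Let $H\ge N\ge1$ and $\lambda\in(0,1)$.*

*(a) Every no-buffer policy has $N\epsilon_\pi\ge q^k$.*

*(b) If $N\ge4$ and $s\le\lambda(N-1)/2$, the index policy has $N\epsilon_\pi\ge(\lambda q)^k/(k+1)$.*

*(c) Every polling policy has $N\epsilon_\pi\ge q^{k(k+1)/2}$. The policy that always polls the terminal of largest AoI, with ties broken by label, has*
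$$
N\epsilon_\pi\le\frac{q^{k(k+1)/2}}{\lambda\prod_{i\ge1}(1-q^i)}+H^3q^N .
$$

*Proof:* See Appendix D. ∎

**Table II. Exponents as $q\to0$, for $N\ge\max\{4,P\}$**

| Policy | Exponent | $N=100$, $H=104$ |
|---|---|---|
| Round robin | $k$ | 5 |
| Any no-buffer policy | at most $k$ | at most 5 |
| Whittle's index policy | at most $k$ | at most 5 |
| Best polling policy | $k(k+1)/2$ | 15 |
| Best causal policy | $k(3k-1)/2$ | 35 |

**Remark 4.** The index discounts a packet heavily once it has waited a single slot. Under the conditions of part (b), an old terminal with a fresh packet outranks a silent terminal, even one that is about to miss its deadline and holds a packet that would save it.

## VI. Concluding Remarks

For identical terminals on an error-free channel, we have determined the reliability exponent of a common AoI deadline. It grows quadratically with the number of spare slots until it reaches that of a private channel. This gives the number of supportable terminals up to an additive constant, in the range of Corollary 1.

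We have not determined the optimal prefactor, and the constants in Theorem 2(b) and Corollary 1 are not optimized. They depend on $\lambda$, so these results do not cover arrival rates that vanish as $N$ grows. Unequal deadlines, unreliable channels and a contention-based version of GOF remain open.

## Appendix A: Proof of Theorem 1

A terminal that is silent for $H$ consecutive slots violates the deadline, so $\epsilon^*\ge q^H$. If $k>N$, then $H\le2k-2\le P$, and the second bound follows from the first. Assume now that $k\le N$.

Fix $u\ge N$. For $0\le j\le N$, a stamp larger than $u-j$ can be delivered only after slot $u-j$, so at most $j$ terminals have $g_n(u)>u-j$. Hence, under any policy,
$$
\text{the $i$-th smallest of } g_1(u),\dots,g_N(u) \text{ is at most } u-N+i. \tag{3}
$$
Let $n_i$ be the corresponding terminal. Given the history up to slot $u$, the event that $n_i$ is silent on $(u,u+s+i]$ for all $i\le k$ has probability $q^P$. Suppose it occurs.

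If some $n_i$ is not scheduled in $(u,u+s+i]$, then by (3) it violates the deadline in slot $u+s+i$. Otherwise, $k$ slots of $(u,u+H]$ deliver stamps at most $u$. Only $H-k=N-1$ slots remain, so some terminal violates the deadline in slot $u+H$. Therefore
$$
\mathbb EV(u+H)+\sum_{i=1}^k\mathbb EV(u+s+i)\ge q^P .
$$
Averaging over $u$ and using (1) proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Theorem 1 gives both lower bounds, because $k+1\le2\sqrt P$. For $s=0$, part (a) follows from (2). We therefore analyze GOF with $s\ge1$ and a fixed labeling.

Extend the history to slots $t\le0$ by making every terminal fresh and running round robin. This agrees with Algorithm 1 and with $b_n(0)=n-N$. Write $n(t)$ for the terminal scheduled in slot $t$.

### 1) Lost slots

We have $|S_u(u+1)|=N$. Afterwards the set $S_u(t)$ never gains a member and loses at most one per slot. A slot $t>u$ is *lost for $u$* if $S_u(t+1)=S_u(t)\ne\emptyset$. Let $w_u(t)$ count the slots before $t$ that are lost for $u$. As long as $S_u(t)\neq\emptyset$,
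$$
|S_u(t)|=N-(t-1-u)+w_u(t)=u+H-t+1-\big(s-w_u(t)\big). \tag{4}
$$
We distinguish three kinds of slot.

- A *$u$-skip* is a slot lost for $u$ with $n(t)\notin S_u(t)$.
- A *$u$-miss* is a slot lost for $u$ with $n(t)\in S_u(t)$.
- A *$u$-failure* is a slot in which $u$ is tight and $G_{n(t)}(t)\le u$.

A slot is *$u$-stale* if it is a $u$-miss or a $u$-failure.

**Lemma 1.**

*(a) Level $u$ is tight in slot $t$ if and only if $S_u(t)\ne\emptyset$ and $w_u(t)=s$. At most $s$ slots are lost for $u$, and $S_u(t)=\emptyset$ for $t>u+H$.*

*(b) In a $u$-skip $t$, all of $S_u(t)$ is silent.*

*(c) In a $u$-stale slot $t$, terminal $n(t)$ has rank 1 and is silent on $(u,t]$. In particular, $t$ is not a skip for any level.*

*Proof:* (a) The first claim follows from (4). When $u$ is tight, the scheduled terminal belongs to $S_u(t)$, and Step 3 removes it from this set. Thus $w_u\le s$, and (4) gives the last claim.

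(b) The rank of $n(t)$ exceeds $|S_u(t)|\ge1$. By Step 2, all smaller ranks are silent.

(c) In either case $G_{n(t)}(t)\le u<t$. Step 2 schedules a silent terminal only if it has rank 1, and this terminal belongs to every nonempty $S_v(t)$. ∎

The quantities to be bounded are
$$
p_j=\sup_u\Pr\{\text{there are at least $j$ $u$-stale slots}\},\qquad1\le j\le k .
$$

### 2) Separating consecutive rounds

A *run* is one labeled terminal over an interval of slots. A *column* consists of the ranks $1,\dots,r$ in one slot. A *cell* is rank 1 in one slot. A *pattern* consists of at most two runs, at most two columns and at most $s$ cells, occupying pairwise disjoint sets of slots. Its *size* is the number of terminal–slot pairs it contains.

The ranks in a slot are determined by earlier slots. Hence a given pattern of size $z$ is entirely silent with probability at most $q^z$.

Let $B_{u,j}$ be the event that $(u-H,u+H]$ contains a silent pattern of size at least $N+j-1$, whose runs and columns alone have size at least $N$. For $j\le k$, any silent pattern of size at least $H$ in this interval qualifies.

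There are at most $(3H)^3$ choices for each run and $(3H)^2$ for each column, counting empty ones. There are also only finitely many patterns in the interval. So, uniformly in $u$,
$$
\Pr(B_{u,j})\le(3H)^{10}q^N,\qquad \Pr(B_{u,j})=O(q^{N+j-1})\ \text{ as $q\to0$ with $N,H$ fixed}. \tag{5}
$$

**Lemma 2.** *Suppose that $t'$ is $u$-stale, that $w_u(t')\ge j-1$, and that all of $S_u(t)$ is silent in some slot $t\in(u,t']$. Then $B_{u,j}$ occurs.*

*Proof:* Take the runs of $n(t')$ on $(u,t)$ and $(t,t']$, and the column $S_u(t)$. By (4), their total size is at least $t'-u-1+|S_u(t')|=N+w_u(t')$. ∎

**Lemma 3.** *Let $1\le j\le k$. Suppose that there are at least $j$ $u$-stale slots and that $B_{u,j}$ does not occur. Let $t_1<\dots<t_j$ be the first $j$ of them, let $n_i=n(t_i)$, and let $r_i$ be the rank of $n_i$ in slot $u+1$.*

*(a) Some level is tight in slot $t_i$. The smallest one, $v_i$, satisfies $u-H<v_i<u$, and all of $S_{v_i}(t_i)$ is silent in slot $t_i$.*

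*(b) We have $r_1<\dots<r_j$, $\ r_i\le t_i-u$, and $|S_{v_i}(u+1)|\ge i$.*

*(c) For all $i,l\le j$, every $v_i$-miss occurs no later than slot $u$ and precedes every $v_l$-skip.*

*Proof:* (a) We have $w_u(t_j)\ge j-1$. Indeed, either $t_1,\dots,t_{j-1}$ are all misses, or $u$ has become tight and $w_u(t_j)=s$. By Lemma 2, $S_u(t_i)$ contains a terminal that is fresh in slot $t_i$.

On the other hand, all eligible terminals are silent in slot $t_i$, since a silent terminal is scheduled. So the eligible set does not contain $S_u(t_i)$, and it must be $S_{v_i}(t_i)$ for a tight level $v_i<u$. Tightness gives
$$
|S_{v_i}(t_i)|=v_i+H-t_i+1\ge1, \tag{6}
$$
and hence $v_i>u-H$.

(b) We first show that $n_i$ is not scheduled in any slot $t\in(u,t_i)$. If it were, then Step 3 and Lemma 1(c) would give
$$
G_{n_i}(t_i)=G_{n_i}(t)\le b_{n_i}(t)\le b_{n_i}(t_i-1)\le v_i .
$$
The run of $n_i$ on $(v_i,t_i)$ and the column $S_{v_i}(t_i)$ would then form a silent pattern. By (6) its size is $H$, which is excluded.

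Thus $n_i$ keeps its nominal stamp from slot $u$ until it is scheduled in slot $t_i$. For $l<i$, terminal $n_l$ is ahead of $n_i$ in slot $t_l$, so $r_l<r_i$. Each of the $r_i-1$ terminals ahead of $n_i$ in slot $u+1$ must be scheduled before $n_i$ reaches rank 1, so $r_i\le t_i-u$. Finally, $n_i\in S_{v_i}(u+1)$ gives $|S_{v_i}(u+1)|\ge r_i\ge i$.

(c) Let $\tau$ be a $v_i$-miss. Then $n(\tau)$ is silent on $(v_i,\tau]$. If $\tau>u$, take the run of $n(\tau)$ on $(v_i,u]$, the run of $n_i$ on $(u,t_i)$, and the column $S_{v_i}(t_i)$. This silent pattern has size $H$, which is excluded. So all misses of $v_1,\dots,v_j$ occur no later than slot $u$.

Now suppose that some $t\le\tau$ is a $v_l$-skip. Exactly $s$ slots are lost for $v_l$, all before $t_l$. Let $w$ of them come after $t$. By (4), $|S_{v_l}(t)|=v_l+H-t-w$. By Lemma 1, the following are silent:

- the run of $n(\tau)$ on $(v_i,t)$, possibly empty, of size at least $t-1-v_i$;
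- the column $S_{v_l}(t)$;
- the $w+1\le s$ cells in the later lost slots and in slot $t_l$.

Their total size is at least $H+v_l-v_i$. If $v_l\ge v_i$, this is an excluded pattern.

If $v_l<v_i$, add the column $S_{v_i}(t_i)$ and the run of $n_i$ on $(t_l,t_i)$, which is empty when $t_i<t_l$. Slot $t_i$ has not been used yet. It exceeds $u$, it differs from $t_l$, and it is neither a $v_l$-skip nor a $v_l$-miss. By (6), the added size is at least
$$
(t_i-t_l-1)+(v_i+H-t_i+1)=v_i+H-t_l\ge v_i-v_l .
$$
The total is again at least $H$, a contradiction. ∎

### 3) Counting skips

Let $R(t)$ be the number of silent ranks that precede the first fresh rank in slot $t$. To make it exactly geometric, append independent fictitious ranks beyond $N$. For $t\le0$, where there are no skips, take independent geometric variables instead. Let $\mathcal F_t$ be the history up to slot $t$, including these variables. Then $R(t)$ is independent of $\mathcal F_{t-1}$, with $\Pr\{R(t)=r\}=\lambda q^r$ for $r\ge0$.

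A *partition* is a sequence $\mu_1\ge\mu_2\ge\dots\ge0$ of integers with finite sum $|\mu|$. For an integer $\sigma$, let $\mu^\sigma(\sigma)=0$, and for $t>\sigma$ put
$$
\mu^\sigma_r(t)=\begin{cases}\mu^\sigma_r(t-1)+1,&r\le R(t),\\ \mu^\sigma_{r+1}(t-1),&r>R(t).\end{cases} \tag{7}
$$

**Lemma 4.** *Let $\sigma\le u$.*

*(a) The partition $\mu^\sigma(u)$ is independent of $\mathcal F_\sigma$. It is stochastically dominated, coordinatewise, by a random partition $\mu$ with $\Pr\{\mu_1=x_1,\dots,\mu_j=x_j\}\le q^{x_1+\dots+x_j}$ for all $j$ and $x_1,\dots,x_j$.*

*(b) Suppose that $v<u$, that $r=|S_v(u+1)|\ge1$, and that every $v$-skip comes after slot $\sigma$ and after every $v$-miss. Then at most $\mu_r^\sigma(u)$ $v$-skips occur up to slot $u$.*

*Proof:* (a) Independence is immediate. We check that (7) preserves the law proportional to $q^{|\mu|}$. Given a partition $\nu$ and an integer $x\ge0$, exactly one pair $(\mu,R)$ is mapped to $\nu$ with deleted part $\mu_{R+1}=x$. It has $R=\#\{r:\nu_r>x\}$ and $|\mu|+R=|\nu|+x$. The total weight arriving at $\nu$ is therefore $\sum_{x\ge0}\lambda q^{|\nu|+x}=q^{|\nu|}$.

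The map (7) is monotone, so the chain started at $0$ stays below a stationary copy. The stated bound holds for the stationary law because the parts after the $j$-th again form a partition.

(b) We show by induction that the number of $v$-skips up to slot $t\le u$ is at most $\mu^\sigma_{|S_v(t+1)|}(t)$. This is trivial just before the first skip, and from then on there are no misses. Put $\rho=|S_v(t)|$.

If $t$ is a skip, then $\rho\le R(t)$ by Lemma 1(b), and both sides increase by one. Otherwise $|S_v(t+1)|=\rho-1$, the count is unchanged, and (7) gives $\mu^\sigma_{\rho-1}(t)\ge\mu^\sigma_\rho(t-1)$. ∎

### 4) The recursion

Define
$$
Z=2k+\frac1\lambda,\qquad A_j=\Big(\frac{Z^j}{j!}\Big)^2,\qquad \eta=\sum_{x>P}x^2q^x,\qquad\beta_j=\eta+\sup_u\Pr(B_{u,j}).
$$

**Proposition 1.** *For $1\le j\le k$,*
$$
p_j\le\beta_j+A_j\,q^{j(j+1)/2}\Big(q^{js}+P\sum_{m=1}^sq^{j(s-m)}p_m\Big). \tag{8}
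$$

*Proof:* Fix $u$ and work on the event assumed in Lemma 3.

*Location of the levels.* Write $v_i=u-H+x$ and $t_i=u+y$, so that $1\le r_i\le y\le x$. The terminal with rank $r_i$ in slot $u+1$ is silent on $(u,u+y)$. By (6), the first $x-y+1$ ranks are silent in slot $u+y$. For given $(x,y,r_i)$, these two events together have probability at most $q^x$. After discarding an event of probability at most $\eta$, we may therefore assume that every $v_i$ lies in $(u-H,u-H+P]$.

*Length of the silences.* Let $m\le s$ be the largest number of misses of any of $v_1,\dots,v_j$, and let $v$ be a level attaining it. If $m\ge1$, let $\sigma$ be the last $v$-miss. This is the $m$-th $v$-stale slot, because $v$-failures come after all slots lost for $v$. If $m=0$, let $\sigma=u-H$. In both cases $\sigma\le u$.

Level $v_i$ has at least $s-m$ skips, all before $t_i$. By Lemma 3(b,c) and Lemma 4(b), at most $\mu_i^\sigma(u)$ of them occur up to slot $u$. The others lie in $(u,t_i]$ and differ from $t_1,\dots,t_i$. Hence
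$$
t_i-u\ge y_i:=i+\big(s-m-\mu_i^\sigma(u)\big)^+ .
$$
So the following event $E_{m,\sigma}$ occurs: there are ranks $r_1<\dots<r_j$ such that, for each $i$, the terminal with rank $r_i$ in slot $u+1$ is silent during the first $\max\{r_i,y_i\}$ slots after $u$.

*Probability of $E_{m,\sigma}$.* Now let $m$ and $\sigma\le u$ be deterministic. Since $\sum_{r\ge1}q^{(r-2k)^+}\le Z$,
$$
\sum_{1\le r_1<\dots<r_j}\ \prod_{i=1}^jq^{(r_i-2k)^+}\le\frac{Z^j}{j!}. \tag{9}
$$
The $y_i$ are $\mathcal F_u$-measurable and at most $2k$. Thus $\max\{r_i,y_i\}\ge y_i+(r_i-2k)^+$, and a union bound gives
$$
\Pr(E_{m,\sigma}\mid\mathcal F_u)\le q^{y_1+\dots+y_j}\,\frac{Z^j}{j!} .
$$
The right side is nondecreasing in $\mu^\sigma(u)$. By Lemma 4(a),
$$
\mathbb E\big[q^{y_1+\dots+y_j}\mid\mathcal F_\sigma\big]\le q^{j(j+1)/2+j(s-m)}\sum_{x_1\ge\dots\ge x_j\ge0}\ \prod_{i=1}^jq^{(x_i-s+m)^+}.
$$
The numbers $\rho_i=x_i+j+1-i$ are positive and strictly decreasing, and $x_i-s+m\ge\rho_i-2k$. So (9) also bounds the last sum, and
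$$
\Pr(E_{m,\sigma}\mid\mathcal F_\sigma)\le A_j\,q^{j(j+1)/2+j(s-m)}. \tag{10}
$$

*Summation.* The case $m=0$ contributes the term $q^{js}$ in (8). For $m\ge1$ there are $P$ choices of $v$. For each of them, the event that the $m$-th $v$-stale slot equals $\sigma$ belongs to $\mathcal F_\sigma$. These events are disjoint as $\sigma$ varies, and their total probability is at most $p_m$. Applying (10) and summing proves (8). ∎

**Proposition 2.** *GOF satisfies $\bar V\le P^2(p_k+2\beta_k)$.*

*Proof:* By Step 3 and induction, $b_n(t)>g_n(t)$ is possible only if $b_n(t)=\tau$ for a failure slot $\tau\le t$ with $n(\tau)=n$. By Lemma 1(a), $b_n(t)>t-H$ always holds. So if $n$ violates the deadline in slot $t$, there is such a $\tau$ with
$$
G_n(\tau)\le g_n(t)\le t-H<\tau .
$$
A failure in slot $\tau$ therefore accounts for at most $\Delta=\tau-G_{n(\tau)}(\tau)$ violations.

If $\Delta\ge x\ge1$, then $n(\tau)$ has rank 1 and is silent on $(\tau-x,\tau]$. A rank decreases by at most one per slot, so this terminal had rank at most $x$ in slot $\tau-x+1$. Hence $\Pr\{\Delta\ge x\}\le xq^x$, and failures with $\Delta>P$ contribute at most $\eta\le\beta_k$ per slot in expectation.

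A failure with $\Delta\le P$ is a $u$-failure for one of the $P$ levels $u\in[\tau-P,\tau)$, and then $w_u(\tau)=s$. If one of these $s$ lost slots is a skip, Lemmas 1(b) and 2 show that $B_{u,k}$ occurs. Otherwise there are at least $k$ $u$-stale slots. Such failures contribute at most $P^2(p_k+\beta_k)$ per slot. ∎

### 5) Solving the recursion

Put $\phi_j=\sum_{i=1}^j(s+i)$, so that $\phi_k=P$. Let $f(j,m)=j(j+1)/2+j(s-m)$ be the exponent of $q$ multiplying $p_m$ in (8). Then
$$
f(j,m)+\phi_m=\phi_j+m(k-j)+\frac{m(m-1)}2 . \tag{11}
$$
The last two terms are nonnegative. In other words, $m$ misses in the previous round cost at least as much as they save in the current one.

*Part (a).* Fix $N$ and $H$, let $q\to0$, and put $\delta_j=\min\{N+j-1,\phi_j\}$. Then $\delta_k=D$. We have $A_j=O(1)$, and $\beta_j=O(q^{\delta_j})$ by (5).

Besides (11), we have $f(j,m)+N+m-1\ge H$, because $f(j,m)\ge1+s-m$. Together these give, for $1\le m\le s$,
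$$
f(j,m)+\delta_m\ge\delta_j+1\quad(j\le s),\qquad f(k,m)+\delta_m\ge D .
$$
By (8), the finite number $\theta=\max_{j\le s}p_jq^{-\delta_j}$ satisfies $\theta\le O(1)+O(q)\,\theta$. So $\theta=O(1)$. Applying (8) with $j=k$ gives $p_k=O(q^D)$, and Proposition 2 proves part (a).

*Part (b).* Fix $\lambda$. All constants below, and the meaning of "large $k$", depend only on $\lambda$.

First assume that $k$ is large and that $P\le H+3k$. Then $N\ge P-4k$ and $H\le kN$. Since $x^{10}q^x$ is eventually decreasing, (5) gives
$$
\beta_j\le\eta+(3kP)^{10}q^{P-4k}\le C_1^k\,q^P .
$$
Now let $\theta=\max_{j\le s}p_j\,k^{-3j}q^{-\phi_j}$. By (8) and (11), for $1\le j\le k$,
$$
p_j\le C_1^kq^P+A_jq^{\phi_j}(1+\theta\,\Sigma_j),\qquad \Sigma_j=P\sum_{m\ge1}k^{3m}q^{m(k-j)+m(m-1)/2}. \tag{12}
$$
For large $k$ we have three estimates.

- $\Sigma_j\le2^j$. For $j\le k/2$, we have $\Sigma_j\le P\sum_{m\ge1}(k^3q^{k/2})^m\le1$. For $j>k/2$, completing the square in $m$ gives $\Sigma_j\le\exp(O(\log^2k))\le2^{k/2}$.
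- $C_1^kq^P\le\frac14k^{3j}q^{\phi_j}$. For $j\le k/2$, use $P-\phi_j\ge k^2/2$. For $j>k/2$, use $P\ge\phi_j$ and $C_1^k\le\frac14k^{3k/2}$.
- $2^jA_j\le(18k^2)^j\le\frac14k^{3j}$, because $Z\le3k$.

Thus (12) gives $\theta\le\frac12+\frac\theta4$, so $\theta\le1$. Since $A_k\le\exp(2Z)$, (12) with $j=k$ gives $p_k\le C_2^kq^P$. By Proposition 2,
$$
N\epsilon^*(N,H)\le C_3^k\,q^P\qquad\text{for large $k$ with $P\le H+3k$}, \tag{13}
$$
where we may take $C_3\ge1$.

For general $N$ and $H$, write $P(i)=i(3i-1)/2$. Let $k_0\le H$ be the least positive integer with $P(k_0)\ge H$, and put $k'=\min\{k,k_0\}$. Then
$$
D\le P(k')\le H+3k',\qquad (k'-1)^2\le P(k'-1)\le D ,
$$
and in particular $k'\le2\sqrt D$.

If $k'$ is large, apply (13) to $N'=H-k'+1\ge N$ terminals. The monotonicity noted after (1) gives $N\epsilon^*(N,H)\le C_3^{2\sqrt D}q^D$. Otherwise $D$ is bounded by a constant, and (2) gives $N\epsilon^*\le1/\lambda\le C_4q^D$. This proves part (b). ∎

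## Appendix C: Proof of Corollary 1

Put $L=\log_q(H\epsilon)$. The assumptions give $0<L\le H-c\sqrt H$, and in particular $H>c^2$. The constants $c_1,c_2,c_3$ below depend only on $\lambda$, and $c$ is chosen last.

*Upper bound.* If $N>H$, then $V(t)\ge N-H$ for $t\ge H$, so $\epsilon^*\ge1/(H+1)>\epsilon$. If $N\le H$ and $\epsilon^*\le\epsilon$, Theorem 1 gives $q^L\ge N\epsilon^*\ge q^P/(k+1)$. Hence
$$
L\le P+\log_{1/q}(k+1)\le\tfrac32(k+c_1)^2,
$$
which means $N\le H+1+c_1-\sqrt{2L/3}$.

*Lower bound.* Define $c_2$ by $q^{-c_2}=2C_\lambda^2$, and choose an integer $c_3\ge(1+2c_2)/3$. Take $k=\lceil\sqrt{2L/3}\,\rceil+c_3$ and $N=H-k+1$. Then
$$
P-c_2k\ge\tfrac32(k-c_3)^2\ge L .
$$
Also $P\le\frac32k^2\le L+O(\sqrt H)$. For $c$ large enough, this gives $P\le H$, and then $k\le\sqrt H\le H/2$. So $D=P$, $\sqrt D\le2k$ and $N\ge H/2$. By Theorem 2(b),
$$
\epsilon^*(N,H)\le\frac{2C_\lambda^{2k}q^P}{H}\le\frac{q^{P-c_2k}}H\le\epsilon .
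$$
The two bounds on $N^*$ prove the corollary, after enlarging $c$ if necessary. ∎

## Appendix D: Proof of Theorem 3

Fix $u\ge N$, and let $n_0$ be a terminal with the smallest stamp $g_n(u)$. By (3), if $n_0$ delivers nothing in $(u,u+k]$, it violates the deadline in slot $u+k$. Each claim follows by averaging the estimates below over $u$.

*(a)* With probability $q^k$, terminal $n_0$ is silent on $(u,u+k]$. Under a no-buffer policy it then delivers nothing in these slots.

*(b)* Consider the event that, in each slot $t\in(u,u+k]$, terminal $n_0$ is silent and the terminal with the smallest $g_n(t-1)$ among the others is fresh. It has probability $(\lambda q)^k$. By (3), this competitor has $a=1$ and $d\ge N-1$, so its index is at least $\psi(N-1)$.

If $n_0$ does not violate the deadline in slot $t-1$, then in slot $t$ it has $a\ge2$ and $d\le H-1\le(1+\lambda/2)(N-1)$. When $x>a$,
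$$
d=x\big(1+\lambda(a-1)\big)-\frac{\lambda a(a-1)}2>x\Big(1+\frac\lambda2\Big),
$$
so $x<N-1$ and its index is below $\psi(N-1)$. When $x\le a$, its index is
$$
\frac d\lambda\le\frac{N-1}\lambda+\frac{N-1}2<\psi(N-1),
$$
because $N\ge4$. In both cases $n_0$ is not scheduled. So on this event it violates the deadline in at least one of the $k+1$ slots $u,\dots,u+k$.

*(c) Converse.* Condition on the arrivals up to slot $u$ and on the policy's randomness. Let $n_1,\dots,n_k$ be the terminals it would poll in slots $u+1,\dots,u+k$ if all terminals were silent after $u$. Idle slots impose no condition.

With probability at least $q^{k(k+1)/2}$, each $n_i$ is silent on $(u,u+i]$. By induction, the policy then receives the same packets and makes these same choices. Only $N-1$ slots of $(u,u+H]$ can deliver a stamp larger than $u$, so $V(u+H)\ge1$.

*(c) Achievability.* Rank the terminals by delivered stamp, with ties broken by label. Discard the event that some terminal is silent for $N$ consecutive slots ending in $(u,u+H]$. It contributes at most $N\cdot NHq^N\le H^3q^N$ to $\mathbb EV(u+H)$.

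Suppose that a terminal delivers a stamp $\gamma\le u$ in a slot $t\in(u,u+H]$. We claim that this is its first turn after $u$. Otherwise it has already delivered $\gamma$, and since it has rank 1, all terminals have $g_n(t-1)\ge\gamma$. By (3), $t-\gamma\ge N$, which is the discarded event. So the claim holds, and the terminal's rank $r$ in slot $u+1$ satisfies $r\le t-u$. In particular, it is silent on $(u,u+r]$.

If $V(u+H)\ge z\ge1$, then every slot of $(u,u+H]$ polls a terminal whose delivered stamp is at most $u$. At least $j=s+z$ of these slots fail to deliver a larger stamp. By the previous paragraph, outside the discarded event this has probability at most
$$
\sum_{1\le r_1<\dots<r_j}q^{r_1+\dots+r_j}=\frac{q^{j(j+1)/2}}{\prod_{i=1}^j(1-q^i)} .
$$
Summing over $j\ge k$ gives the stated bound. ∎
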